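\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributed Learning at the Communication Cost of a Clairvoyant Schedule via Multiscale Sparse and Adaptive Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Workers in distributed training can save uplink traffic by sending few coordinates and by skipping uploads. The SASG method of Deng, Li, Sun and Lu does both. Its main theorem gives an $\cO(T^{-1/2})$ nonconvex rate under bounded gradients, with no bound on how many uploads are skipped. Later methods are faster, but their communication bounds address the worst case or one prescribed structure. We present MSAG, which needs no bound on gradients or heterogeneity and has the optimal leading rate $\cO((MT)^{-2/3})$ with $M$ workers. On every problem, up to logarithms and an explicit noise term, it sends no more uploads and no more coordinates than the best schedule that knows the exact local gradients along the run in advance and tracks them to the target accuracy. The guarantee is in fact a multiscale bound that can be much smaller than this clairvoyant cost. It recovers the best known worst-case complexity up to logarithms, and improves it by polynomial factors in the dimension or in $M$ when the gradients are compressible or similar. The method is not told which structure is present. For the underlying tracking problem, we prove that the factor $\log d$ and the weights of the scales cannot be improved.
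\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} on data held by many machines usually takes the form
\begin{equation}\label{eq:problem}
\min_{\omega\in\R^d}\ F(\omega):=\frac1M\sum_{m=1}^M F_m(\omega),\qquad F_m(\omega):=\E_{\xi\sim\mathcal D_m}[f_m(\omega;\xi)],
\end{equation}
where the losses are smooth and possibly nonconvex, and only worker $m$ can sample from $\mathcal D_m$. A parameter server broadcasts the model $\omega^t$, builds a gradient estimate $g^t$ from the workers' uploads, and sets
\begin{equation}\label{eq:step}
\omega^{t+1}=\omega^t-\gamma g^t .
\end{equation}
The goal is an average squared gradient norm of order $\eps^2$. With smoothness constant $L$ and initial gap $\Delta$, exact gradient descent reaches it in about
\[
T_0:=L\Delta/\eps^2
\]
steps. The uploads are often the expensive part of each step.

Deng et al.\ \cite{deng} reduce this cost with SASG, which combines top-$k$ sparsification with a rule for skipping uploads. Their Theorem~1 states an $\cO(T^{-1/2})$ rate after $T$ iterations. It assumes bounded gradients, its constant grows like $(d/k)^2$, and it does not bound the number of uploads below the trivial $MT$. The best general guarantee we know for \eqref{eq:problem} is that of DASHA \cite{dasha}, which has optimal sample complexity and sends
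\begin{equation}\label{eq:dasha}
\cO\big(d(M+\sqrt M\,T_0)\big)
\end{equation}
coordinates in total. This bound stays the same when the gradients change rarely or in few coordinates, although those are the cases for which skipping and sparsification were designed. We therefore ask: \emph{can one online method converge at the optimal rate and, on every problem, communicate as little as the best sparse and lazy schedule chosen in hindsight?}

We show that it can, up to logarithms and an explicit noise term.

\smallskip
\noindent\textbf{Contributions.}
As in \cite{deng}, we count only worker-to-server traffic. An upload is one vector sent by one worker, and its size is its number of nonzero coordinates.
\begin{itemize}
\item We propose the multiscale sparse and adaptive gradient method (MSAG). It has the optimal leading rate without bounded gradients. Its uploads and coordinates are bounded simultaneously by weighted clairvoyant costs of the exact gradient sequences (Theorem~\ref{thm:main}).
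\item We derive explicit bounds from this theorem (Corollary~\ref{cor:classes}). The leading factor $d\sqrt M$ in \eqref{eq:dasha} becomes $\sqrt{dsM}$ or $s\sqrt M$ under two notions of $s$-compressibility, and it falls to $d$ for sufficiently similar workers. One run of MSAG satisfies all these bounds.
\item We give a deterministic online sparsifier that, with a constant factor more tolerance, changes its output no more often than any clairvoyant schedule and changes $\cO(\log d)$ times as many coordinates. We prove that this ratio and the weights in our main bound are optimal for tracking (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. A bar over a worker's vector denotes its average over $m$. The symbol $\cO$ hides absolute constants in all formal statements, and $\tO$ also hides powers of $\log(2T)$, $\log(2M)$ and $\log(2d)$.

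\section{Related work}
We review work on what to send and then work on when to send it.

\subsection{Communication bit reduction}
Error feedback makes top-$k$ sparsification convergent \cite{stich}. EF21 and its refinements \cite{ef21,efm,efw,tight} dispense with bounded gradients, and lower bounds for worst-case compressors appear in \cite{neo}. The factor $\sqrt M$ in \eqref{eq:dasha} comes from averaging independent, unbiased compression errors \cite{marina,dasha}. See \cite{begunov} for recent work that also compresses the downlink.

Better bounds are known for particular structures, including small $\ell_1$ norms \cite{wangni}, similar Hessians \cite{permk}, and fixed sparse supports with exact gradients \cite{efrare}. The work closest in aim to ours is that of Sahu et al.\ \cite{sahu}, who optimize sparsification over a whole run. They prove that a hard threshold is optimal in a simplified model, where the vectors to be compressed do not depend on earlier compression decisions. Our benchmark retains the effect of each decision on all later tracking errors.

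\subsection{Communication round reduction}
LAG \cite{lag} and LASG \cite{lasg} reuse old gradients that have changed little. SASG \cite{deng} and CLAG \cite{threepc} combine this idea with compression, the latter for exact gradients. Patel et al.\ \cite{patel} study how bounded heterogeneity helps when workers are sampled.

Our benchmark follows the online tracking model of Yi and Zhang \cite{yi} and its distributed version \cite{tang}, which compare message counts with an offline optimum. We also charge for each coordinate. Sparse updates of an $\ell_\infty$ approximation are used in interior-point methods \cite{dly}. For distributed counting, randomization saves a factor $\sqrt M$ \cite{hyz}, and keeping this saving when the inputs depend on earlier outputs requires care \cite{xzh,css}. The same difficulty occurs in training.

MSAG uses three known devices. The first is the STORM estimator with an initial batch \cite{storm,hybrid}. The second is multilevel Monte Carlo \cite{giles}, applied to gradient compression in \cite{zukerman}. The third is aggregation over dyadic time intervals \cite{dwork}, applied to gradient differences in \cite{arora}. What we add is the sparsifier, its competitive analysis, and the multiscale bound obtained by combining it with these devices.

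\section{Algorithm development}
We first define the benchmark and describe the obstacles to matching it. We then state the method.

\subsection{Motivation and challenges}
Methods such as LAG and CLAG keep a server-side copy of each local gradient and occasionally change some of its entries. The following definition gives the least possible cost of keeping such a copy accurate.

\begin{definition}\label{def:schedule}
Let $a=(a^1,\dots,a^T)$ be a sequence in $\R^d$ and let $r>0$. An \emph{$r$-schedule} for $a$ is a sequence $y^0=0,y^1,\dots,y^T$ with $\|a^t-y^t\|\le r$ for $1\le t\le T$. Its upload count and coordinate count are
\[
R(y):=\#\{t:y^t\ne y^{t-1}\},\qquad K(y):=\sum_{t=1}^T\|y^t-y^{t-1}\|_0 .
\]
The \emph{clairvoyant costs} $R_r^*(a)$ and $K_r^*(a)$ are the minima of $R(y)$ and $K(y)$ over all $r$-schedules.
\end{definition}

A schedule may use the whole future of $a$ and may send arbitrary values. The two minima may be attained by different schedules. There are three obstacles to matching them.

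First, greedy sparsification fails even when $k$ is chosen adaptively. Consider the rule that waits until the error exceeds $10$ and then overwrites the largest error entries until the error is at most $8$. Let $d=66q+1$. Give $a^t$ one entry equal to $11t$, a block of $q$ entries equal to $(-1)^t/\sqrt q$, and a block of $65q$ entries equal to $8/\sqrt{65q}$. The rule never corrects the last block, so it sends the other $q+1$ entries at every step. A $1$-schedule can ignore the oscillating block, so $K_1^*(a)\le 65q+T$. The ratio is of order $d$ for large $T$.

Second, tracking every worker to accuracy $\eps$ forgoes the averaging gain in \eqref{eq:dasha}. Sampling the workers can restore this gain, but reusing a sample is delicate because later iterates depend on it.

Third, workers do not observe exact gradients. At the optimal sample size, their local estimates may have dense errors of order $\sqrt M\eps$.

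\subsection{MSAG method}
Algorithm~\ref{alg:filter} addresses the first obstacle. It restarts a coordinate when that coordinate's \emph{accumulated squared error} is large, and then refines it by averaging over windows of doubling length. Errors accumulate only during the while loop. All of this computation is local.

\begin{algorithm}[t]
\caption{Sparse filter with tolerance $r$.}\label{alg:filter}
\textbf{Initialize once}: $z=0\in\R^d$; $E_i=S_i=c_i=0$ for all $i$; $D=2^{\lceil\log_2d\rceil}$.\\
\textbf{Input at each call}: $a\in\R^d$.
\begin{algorithmic}[1]
\IF{$\|a-z\|>10r$}
\WHILE{$\|a-z\|>8r$}
\FOR{$i=1,\dots,d$ (one \emph{sweep})}
\STATE $E_i\leftarrow E_i+(a_i-z_i)^2$.
\IF{$E_i>r^2$}
\STATE \emph{Restart}: $z_i\leftarrow a_i$, $S_i\leftarrow a_i$, $c_i\leftarrow1$, $E_i\leftarrow0$.
\ELSIF{$1\le c_i<D$}
\STATE $c_i\leftarrow c_i+1$ and $S_i\leftarrow S_i+a_i$.
\STATE If $c_i$ is a power of two, set $z_i\leftarrow S_i/c_i$.
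\ENDIF
\ENDFOR
\ENDWHILE
\ENDIF
\STATE Return $z$.
\end{algorithmic}
\end{algorithm}

Each worker filters a recursive gradient estimate. Fix a batch size $b\ge1$ and put $n:=bT$. Let $v_m^1$ be the average of $n$ stochastic gradients at $\omega^1$. For $t\ge2$, let
\begin{equation}\label{eq:storm}
v_m^t=\nabla f_m(\omega^t;\xi_m^t)+(1-\beta)\big(v_m^{t-1}-\nabla f_m(\omega^{t-1};\xi_m^t)\big),
\end{equation}
where both gradients are averaged over the same fresh batch $\xi_m^t$ of size $b$. Each worker thus draws fewer than $2n$ samples. Like SASG, it evaluates two gradients per batch.

For the second obstacle, each worker runs filters at several tolerances. Put $H:=1+\lfloor\log_2T\rfloor$, let $J\ge0$ be the largest integer with $36HJ4^J\le M$, and set
\[
r_j:=2^{j+1}\eps,\qquad p_j:=4^{j-J}\qquad(0\le j\le J).
\]
Note that $4^J\le M$. Let $h_{m,j}^t$ be the output at time $t$ of the filter with tolerance $r_j$ applied to $v_m^1,v_m^2,\dots$, with $h_{m,j}^0=0$. Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. For $j<J$, define
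\begin{equation}\label{eq:w}
u_{m,j}^t:=h_{m,j}^t-h_{m,j+1}^t,\qquad w_{m,j}^t:=u_{m,j}^t-u_{m,j}^{\pi(t)} .
\end{equation}
Changes of the coarsest filter are always sent. The correction $w_{m,j}^t$ is sent only if it is nonzero and a fresh coin $\chi_{m,j}^t\sim\mathrm{Bernoulli}(p_j)$ equals one. Starting from $\Gamma^0=0$, the server computes
\begin{equation}\label{eq:server}
\Gamma^t=\Gamma^{\pi(t)}+\frac1M\sum_{m=1}^M\sum_{j<J}\frac{\chi_{m,j}^t}{p_j}\,w_{m,j}^t,\qquad g^t=\bar h_J^t+\Gamma^t .
\end{equation}
The same sampling handles the third obstacle: we will see that the cost of following the noise falls like $r_j^{-2}$, while $p_j$ grows like $r_j^2$. Algorithm~\ref{alg:main} collects the steps, and Table~\ref{tab:compare} compares the resulting bounds with earlier ones.

\begin{algorithm}[t]
\caption{MSAG algorithm.}\label{alg:main}
\textbf{Input}: initial point $\omega^1$ and parameters $\eps,\gamma,\beta,b,T$.
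\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE All workers receive $\omega^t$ from the server.
\FOR{each worker $m$}
\STATE Compute $v_m^t$ and pass it to the $J+1$ filters to obtain $h_{m,0}^t,\dots,h_{m,J}^t$.
\STATE Upload $h_{m,J}^t-h_{m,J}^{t-1}$ if it is nonzero.
\STATE For each $j<J$, draw $\chi_{m,j}^t$, and upload $w_{m,j}^t$ with its label $j$ if $\chi_{m,j}^tw_{m,j}^t\ne0$.
\ENDFOR
\STATE The server forms $g^t$ by \eqref{eq:server} and takes the step \eqref{eq:step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\caption{Leading terms of the bounds as $\eps\to0$ with noise level $\sigma>0$. Logarithms are omitted for MSAG, and problem-dependent constants are omitted for SASG. The quantities $\mathcal K$ and $N$ are defined in \eqref{eq:profile} and \eqref{eq:N}.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Method & Bounded gradients needed? & Samples per worker & Total coordinates sent\\
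\midrule
SASG \cite{deng} & yes & $\eps^{-4}$ & $kM\eps^{-4}$\\
CLAG \cite{threepc} & no & exact gradients & $dM\,T_0$\\
DASHA-SYNC-MVR \cite{dasha} & no & $\sigma T_0/(M\eps)$ & $d\sqrt M\,T_0$\\
MSAG, every problem & no & $\sigma T_0/(M\eps)$ & $\mathcal K+dN$, at most $d\sqrt M\,T_0$\\
MSAG, Corollary~\ref{cor:classes}(ii) & no & $\sigma T_0/(M\eps)$ & $\sqrt{dsM}\,T_0$\\
MSAG, Corollary~\ref{cor:classes}(iii) & no & $\sigma T_0/(M\eps)$ & $s\sqrt M\,T_0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical analysis}
Lemmas~\ref{lem:basic}--\ref{lem:tree} concern the tracking of arbitrary sequences. Lemma~\ref{lem:descent} gives convergence, and Lemma~\ref{lem:noise} bounds the traffic caused by sampling noise. All proofs are in Section~\ref{sec:proofs}.

\subsection{Assumptions}
We assume $F(\omega^1)-\inf F\le\Delta$ for some $\Delta>0$, together with the following two conditions.

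\begin{assumption}[Mean-square smoothness]\label{as:smooth}
For all $m$ and all $x,y\in\R^d$,
\[
\E\|\nabla f_m(x;\xi)-\nabla f_m(y;\xi)\|^2\le L_m^2\|x-y\|^2,\qquad L^2:=\frac1M\sum_mL_m^2>0 .
\]
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
All samples are independent, and for all $m$ and $x$,
\[
\E\nabla f_m(x;\xi)=\nabla F_m(x),\qquad\E\|\nabla f_m(x;\xi)-\nabla F_m(x)\|^2\le\sigma_m^2,\qquad\sigma^2:=\frac1M\sum_m\sigma_m^2 .
\]
\end{assumption}

Assumption~\ref{as:smooth} follows from the $L_m$-smoothness of the sample losses used in \cite{deng}. By Jensen's inequality, $F_m$ is $L_m$-smooth and $F$ is $L$-smooth. The gradient bound, which is the third assumption of \cite{deng}, is not needed.

Given $\eps>0$, we take any positive integers $T$ and $b$, and then $\gamma$ and $\beta$, such that
\begin{equation}\label{eq:params}
T\ge4T_0,\qquad n=bT\ge4\max\Big\{\frac{\sigma T_0}{M\eps},\frac{\sigma^2}{M\eps^2}\Big\},\qquad\gamma=\frac{T_0}{LT},\qquad\beta=\frac{8T_0^2}{MTn}.
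\end{equation}
Then $L\gamma\le1/4$ and $0<\beta\le1/2$. The cost of noise will be measured by
\begin{equation}\label{eq:N}
N:=\frac{T_0^2+\sigma^2/\eps^2}{n}\le\frac{T_0}4\min\Big\{1,\frac{M\eps}\sigma\Big\}+\frac M4 .
\end{equation}
For a fixed problem with $\sigma>0$, $N$ is at most of order $\eps^{-1}$, whereas $T_0$ is of order $\eps^{-2}$. Drawing more samples reduces $N$ further.

\subsection{Technical lemmas}
We begin with elementary properties of the benchmark.

\begin{lemma}\label{lem:basic}
The costs $R_r^*$ and $K_r^*$ are nonincreasing in $r$, and $K_r^*\le dR_r^*$. We have $R_{r+r'}^*(a+a')\le R_r^*(a)+R_{r'}^*(a')$, and likewise for $K^*$. Moreover,
\begin{equation}\label{eq:variation}
R_r^*(a)\le\mathbf 1\{a^1\ne0\}+\frac1r\sum_{t=2}^T\|a^t-a^{t-1}\|,\qquad
K_r^*(a)\le d+\frac{\sqrt d}r\sum_{t=2}^T\|a^t-a^{t-1}\|_1 .
\end{equation}
\end{lemma}

The next lemma shows that the filter competes with both clairvoyant costs at once.

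\begin{lemma}\label{lem:filter}
On every input sequence $a$, each call of Algorithm~\ref{alg:filter} terminates. Its outputs $h$, with $h^0=0$, form a $10r$-schedule and satisfy
\[
R(h)\le R_r^*(a),\qquad K(h)\le75\log_2(4d)\,K_r^*(a).
\]
The total number of sweeps is at most $\frac{13}6K_r^*(a)$.
\end{lemma}

Let $U$ and $C$ be the total numbers of uploads and of uploaded coordinates in Algorithm~\ref{alg:main}. The following lemma allows the inputs to depend on all earlier coins.

\begin{lemma}\label{lem:tree}
Let the $v_m^t$ be arbitrary random vectors. Suppose that the coins of iteration $t$ are mutually independent, and jointly independent of the inputs up to time $t$ and of the earlier coins. Then $\E\|g^t-\bar v^t\|^2\le1600\eps^2$ for every $t$, and
\begin{equation}\label{eq:treecost}
\E U\le288H^2(J+1)\sum_{j=0}^J\frac{4^j}M\sum_m\E R_{r_j}^*(v_m).
\end{equation}
The same bound holds for $\E C$ with $75\log_2(4d)K_{r_j}^*$ in place of $R_{r_j}^*$.
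\end{lemma}

For the optimization analysis, define
\[
A:=\frac1T\sum_{t=1}^T\E\|\nabla F(\omega^t)\|^2,\qquad G:=\frac1T\sum_{t=1}^T\E\|g^t\|^2,\qquad\eta_m^t:=v_m^t-\nabla F_m(\omega^t).
\]

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:smooth} and~\ref{as:var} and the choice \eqref{eq:params}, we have $A+G/4\le3205\eps^2$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Under the same conditions, for every $0<r\le\sqrt M\eps$,
\[
\frac{r^2}{M\eps^2}\sum_m\E R_r^*(\eta_m)=\cO(N).
\]
\end{lemma}

\subsection{Main results}
Let $\nabla_m:=(\nabla F_m(\omega^t))_{t=1}^T$ be the sequence of \emph{exact} gradients of worker $m$ along the run. Define the multiscale clairvoyant costs
\begin{equation}\label{eq:profile}
\mathcal R:=\sup_{\eps\le r\le\sqrt M\eps}\frac{r^2}{M\eps^2}\sum_m\E R_r^*(\nabla_m),\qquad
\mathcal K:=\sup_{\eps\le r\le\sqrt M\eps}\frac{r^2}{M\eps^2}\sum_m\E K_r^*(\nabla_m).
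\end{equation}
The weights are at most one, so
\[
\mathcal R\le\sum_m\E R_\eps^*(\nabla_m),\qquad\mathcal K\le\sum_m\E K_\eps^*(\nabla_m).
\]
The multiscale costs can be much smaller than these right-hand sides. A schedule of accuracy $\eps$ is charged only $1/M$ of its cost, and the full cost is charged only at accuracy $\sqrt M\eps$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, run MSAG with the parameters \eqref{eq:params}, and put $\Lambda:=\log^2(2T)\log^2(2M)$. Then
\begin{align}
\frac1T\sum_{t=1}^T\E\|\nabla F(\omega^t)\|^2&=\cO(\eps^2),\label{eq:acc}\\
\E U&=\cO\big(\Lambda\,(\mathcal R+N)\big),\label{eq:U}\\
\E C&=\cO\big(\Lambda\log(2d)\,(\mathcal K+dN)\big).\label{eq:C}
\end{align}
In particular, for $b=1$ and any $T\ge1$, one can choose $\eps$ so that \eqref{eq:U} and \eqref{eq:C} hold together with
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\|\nabla F(\omega^t)\|^2=\cO\bigg(\Big(\frac{\sigma L\Delta}{MT}\Big)^{2/3}+\frac{L\Delta}T+\frac{\sigma^2}{MT}\bigg).
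\end{equation}
\end{theorem}

Any schedule that one can exhibit for the exact gradients now yields a communication bound for MSAG. Here are three examples that do not refer to the trajectory.

\begin{corollary}\label{cor:classes}
In the setting of Theorem~\ref{thm:main}, the following statements hold for the same run. The algorithm does not know $\zeta$, $\ell$, $s$ or $o_m$.

(i) Put $D_m:=\nabla F_m-\nabla F$. Suppose that $\|D_m(x)\|\le\zeta$ for all $m,x$, and that $\frac1M\sum_m\|D_m(x)-D_m(y)\|\le\ell\|x-y\|$ for all $x,y$. These conditions always hold with $\zeta=\infty$ and $\ell=L$. With $\mu:=\min\{\sqrt M,\zeta/\eps\}$,
\[
\E U=\tO\Big(T_0+\mu^2+\mu\frac{\ell\Delta}{\eps^2}+N\Big),\qquad\E C\le d\,\E U .
\]

(ii) If $\frac1M\sum_m\|\nabla F_m(x)-\nabla F_m(y)\|_1\le\sqrt s\,L\|x-y\|$ for all $x,y$, then
\[
\E C=\tO\big(\sqrt{dsM}\,T_0+d(M+N)\big).
\]

(iii) Suppose there are vectors $o_m$ such that every $\nabla F_m(x)-o_m$ is within distance $\eps/2$ of an $s$-sparse vector, whose support may depend on $m$ and $x$. Then
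\[
\E C=\tO\big(s\sqrt M\,T_0+d(M+N)\big).
\]
\end{corollary}

Our last result shows that the ratio in Lemma~\ref{lem:filter} and the weights in \eqref{eq:profile} are optimal for tracking, even among randomized methods.

\begin{theorem}\label{thm:lower}
(a) Let $\alpha\ge1$, $B:=\lceil32\alpha^2\rceil+1$, $d\ge B$ and $T=2d$. There is a random sequence $a$, always satisfying $K_1^*(a)\le d$, with the following property. If $h^0=0$, each $h^t$ depends only on $a^1,\dots,a^t$ and independent random bits, and $\E\|a^t-h^t\|^2\le\alpha^2$ for all $t$, then
\[
\E K(h)\ge\tfrac14\,d\lfloor\log_Bd\rfloor .
\]

(b) Let $0<8\theta\le r\le\sqrt M\theta$. Consider a protocol in which, at each step, every worker either uploads an arbitrary message or stays silent, based on its own inputs so far, the uploads of earlier steps, and shared or private random bits. The server forms $g^t$ from the uploads so far and random bits. Suppose that $\E|g^t-\bar a^t|^2\le\theta^2$ for all $t\le T$ and all scalar inputs $a_m^t\in\{-r,r\}$. Then on some such input,
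\[
\E U\ge\frac{Tr^2}{192\,\theta^2}\ge\frac1{192}\sup_{\rho>0}\frac{\rho^2}{M\theta^2}\sum_mR_\rho^*(a_m).
\]
\end{theorem}

\begin{remark}[Comparison with SASG]
The rate \eqref{eq:rate} improves $T^{-1/2}$ to $(MT)^{-2/3}$ and contains neither a gradient bound nor $d/k$. Uploads in MSAG vary in size. If messages must be $k$-sparse, as in \cite{deng}, they can be cut into at most $U+C/k$ packets. For a fixed problem with $\sigma>0$, Corollary~\ref{cor:classes}(i) shows that the expected number of packets grows at most like $T^{2/3}$ up to logarithms, whereas the guarantee for SASG is $MT$.
\end{remark}

\begin{remark}[Comparison with later methods]
The requirement on $Mn$ in \eqref{eq:params} has the order $\sigma L\Delta/\eps^3+\sigma^2/\eps^2$ of the high-dimensional oracle lower bound under mean-square smoothness \cite{arjevani}. Taking $T=\lceil4T_0\rceil$ also keeps the number of broadcasts at the order of gradient descent. Corollary~\ref{cor:classes}(i) with $\zeta=\infty$ and $\ell=L$ recovers \eqref{eq:dasha} up to logarithms. Apart from logarithms, the three parts improve its leading term by factors of up to $\sqrt M$, $\sqrt{d/s}$ and $d/s$, respectively.

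The logarithmic loss in the worst case can be avoided. Stop MSAG before it exceeds the budget \eqref{eq:dasha}, and in that event run DASHA from $\omega^1$. By Markov's inequality, the expected coordinate count is at most a constant times the smaller of \eqref{eq:dasha} and \eqref{eq:C}. The two accuracy bounds add, as do the two sample counts.
\end{remark}

\begin{remark}[Scope]
The clairvoyant schedules track the gradients along the trajectory of MSAG and do not choose their own iterates. Theorem~\ref{thm:lower} concerns tracking and is not a lower bound for all optimization methods. We do not improve the worst-case order \eqref{eq:dasha}, and we do not claim that $\Lambda$ or $N$ is optimal. Our $L$ may exceed the smoothness constant of $F$ alone. The filters add local work of $\cO(d)$ per sweep, and the numerical constants have not been optimized.
\end{remark}

\section{Proofs}\label{sec:proofs}

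\subsection{Proof of Lemma \ref{lem:basic}}
An $r$-schedule is also a schedule for every larger tolerance, and each change involves at most $d$ coordinates. The sum of an $r$-schedule for $a$ and an $r'$-schedule for $a'$ is an $(r+r')$-schedule for $a+a'$. An entry of the sum changes only if the same entry of a summand changes. This proves the first claims.

For \eqref{eq:variation}, take $y^1=a^1$. For $t\ge2$, put $y^t=a^t$ if $\|a^t-y^{t-1}\|>r$, and $y^t=y^{t-1}$ otherwise. Between consecutive updates, $a$ travels a distance greater than $r$, which gives the first bound. Applying this rule to each coordinate with tolerance $r/\sqrt d$ gives the second.

\subsection{Proof of Lemma \ref{lem:filter}}
Fix any $r$-schedule $y$ and put $K:=K(y)$. Consider the first $W$ sweeps of the execution, for any finite $W$ that the execution reaches. To each sweep, attach the vectors $a^t$ and $y^t$ of the call in which it occurs. Attach $y^0=0$ to a fictitious sweep $0$. The \emph{loss} of coordinate $i$ in a sweep is the value $(a_i-z_i)^2$ added to $E_i$. By the loop condition, the losses in each sweep sum to more than $64r^2$.

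\emph{Phases.} Let $\nu_1<\dots<\nu_e$ be the sweeps in which coordinate $i$ restarts, and put $\nu_0=0$ and $\nu_{e+1}=W$. The \emph{phases} of $i$ are the closed intervals $[\nu_l,\nu_{l+1}]$. Such a phase \emph{owns} the losses of $i$ in $(\nu_l,\nu_{l+1}]$. Every loss has exactly one owner, and every sweep lies in at most two phases of $i$. By the restart rule, the losses owned by a phase sum to at most $r^2$ if we exclude the loss at its closing restart. If the phase has a closing restart, its total loss exceeds $r^2$.

Call a phase \emph{clean} if $y_i$ is constant on it, and \emph{dirty} otherwise. Phases of one coordinate share only endpoints, so there are at most $K$ dirty phases over all coordinates.

\emph{Loss of a clean phase.} Let $X$ be the sum of $(a_i-y_i)^2$ over the real sweeps of a clean phase, including its endpoints. We claim that
\begin{equation}\label{eq:clean}
\text{total loss of the phase}\ \le\ 16X+\frac{2r^2}d\cdot(\text{number of losses it owns}).
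\end{equation}
In a clean phase starting at sweep $0$, we have $z_i=y_i=0$ before each sweep, so the total loss is $X$.

In any other clean phase, let $x_1,\dots,x_p$ be the successive values of $a_i-y_i$, starting at the opening restart, and put $A_q:=(x_1+\dots+x_q)/q$. The loss at position $l\ge2$ is $(x_l-A_{q(l)})^2$, where $q(l)$ is the largest power of two not exceeding $\min\{l-1,D\}$. Since $A_q^2\le q^{-1}\sum_{l\le q}x_l^2$ and $q(l)<l$, each loss is at most $2X$. If $X\ge r^2$, the total loss is therefore at most $r^2+2X\le3X$.

Suppose now that $X<r^2$. Whenever $q(l)=D$, we have $A_{q(l)}^2\le X/D\le r^2/d$. Each power of two $q<D$ equals $q(l)$ for at most $q$ positions $l$. As in the usual proof of Hardy's inequality, Cauchy--Schwarz gives
\[
qA_q^2\le\frac1q\Big(\sum_{l\le q}l^{-1/2}\Big)\sum_{l\le q}\sqrt l\,x_l^2\le\frac2{\sqrt q}\sum_{l\le q}\sqrt l\,x_l^2 .
\]
Summing over the powers of two $q\le p$ and exchanging the sums yields
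\[
\sum_qqA_q^2\le\frac2{1-2^{-1/2}}X\le7X .
\]
Together with $(x_l-A_{q(l)})^2\le2x_l^2+2A_{q(l)}^2$, this proves \eqref{eq:clean}.

\emph{Number of sweeps.} Since $\|a^t-y^t\|\le r$, the values $X$ of all clean phases sum to at most $2Wr^2$. There are $dW$ losses in all. By \eqref{eq:clean}, the total loss of the clean phases is at most $34Wr^2$.

Discard the sweeps that contain the closing restart of a dirty phase. There are at most $K$ of them. In the remaining sweeps, the dirty phases own a total loss of at most $Kr^2$. Hence
\[
64(W-K)\le34W+K,\qquad\text{that is,}\qquad W\le\tfrac{13}6K .
\]
This holds for every $W$ reached, so every call terminates. The outputs then satisfy $\|a^t-h^t\|\le10r$ by construction. From now on, let $W$ be the total number of sweeps.

\emph{Number of coordinates.} At most $K$ restarts close dirty phases. At most $34W$ restarts close clean phases, because each such phase has loss greater than $r^2$. There are thus at most $K+34\cdot\frac{13}6K\le75K$ restarts. An entry $z_i$ changes only at a restart, or when $c_i$ subsequently reaches one of $2,4,\dots,D$. Therefore
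\[
K(h)\le75(1+\log_2D)K\le75\log_2(4d)K .
\]

\emph{Number of changes.} The output changes exactly in the calls that enter the while loop. Let $t'<t$ be consecutive such calls. If $y^t=y^{t'}$, then
\[
\|a^t-h^{t-1}\|\le\|a^t-y^t\|+\|y^{t'}-a^{t'}\|+\|a^{t'}-h^{t'}\|\le10r,
\]
which contradicts entering the loop at time $t$. At the first such call, $\|a^t\|>10r$, so $y^t\ne y^0$. Thus $R(h)\le R(y)$. Minimizing over $y$ separately in each bound completes the proof.

\subsection{Proof of Lemma \ref{lem:tree}}
\emph{Accuracy.} Lemma~\ref{lem:filter} gives $\|u_{m,j}^t\|\le10r_j+10r_{j+1}=30r_j$, and hence $\|w_{m,j}^t\|\le60r_j$. Let $I(t)$ be the set of positive terms of $t,\pi(t),\pi(\pi(t)),\dots$. This set is deterministic and has at most $H$ elements. Telescoping \eqref{eq:w} over time and over levels gives
\[
\sum_{\tau\in I(t)}\sum_{j<J}w_{m,j}^\tau=h_{m,0}^t-h_{m,J}^t .
\]
Consequently, by \eqref{eq:server},
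\[
g^t-\bar h_0^t=\frac1M\sum_{\tau\in I(t)}\sum_m\sum_{j<J}\Big(\frac{\chi_{m,j}^\tau}{p_j}-1\Big)w_{m,j}^\tau .
\]
Condition on the inputs up to time $\tau$ and the coins before time $\tau$. This fixes all $w_{m,j}^\tau$ and all summands of earlier times. The summands of time $\tau$ are then independent with mean zero. All summands are therefore orthogonal in $L^2$. Since $r_j^2/p_j=4^{J+1}\eps^2$,
\[
\E\|g^t-\bar h_0^t\|^2\le\frac{HJ}M\cdot3600\cdot4^{J+1}\eps^2\le400\eps^2 .
\]
Also $\|\bar h_0^t-\bar v^t\|\le10r_0=20\eps$. The triangle inequality in $L^2$ gives $\E\|g^t-\bar v^t\|^2\le1600\eps^2$.

\emph{Cost.} If entry $i$ of $w_{m,j}^t$ is nonzero, then entry $i$ of $h_{m,j}$ or of $h_{m,j+1}$ changes at some time in $(\pi(t),t]$. These intervals have at most $H$ different lengths, and intervals of equal length are disjoint. Each time therefore lies in at most $H$ of them, and on every sample path
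\[
\sum_t\|w_{m,j}^t\|_0\le H\big(K(h_{m,j})+K(h_{m,j+1})\big).
\]
The coin $\chi_{m,j}^t$ is independent of $w_{m,j}^t$. Using $p_J=1$ and $p_{j-1}=p_j/4$, we obtain
\[
\E C\le\sum_m\E\Big[K(h_{m,J})+H\sum_{j<J}p_j\big(K(h_{m,j})+K(h_{m,j+1})\big)\Big]\le2H\sum_{j=0}^Jp_j\sum_m\E K(h_{m,j}).
\]
Counting nonzero vectors instead of nonzero entries gives the same inequality for $U$, with $R$ in place of $K$. By the maximality of $J$, we have $36H(J+1)4^{J+1}>M$, so $p_j\le144H(J+1)4^j/M$. Applying Lemma~\ref{lem:filter} on each sample path finishes the proof.

\subsection{Proof of Lemma \ref{lem:descent}}
All second moments below are finite, by induction on $t$ using the assumptions and Lemma~\ref{lem:tree}. Put $\eta_m^0:=0$ and $\delta_m^1:=\eta_m^1$. By \eqref{eq:storm},
\begin{equation}\label{eq:eta}
\eta_m^t=(1-\beta)\eta_m^{t-1}+\delta_m^t,
\end{equation}
where, for $t\ge2$,
\begin{align*}
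\delta_m^t={}&\beta\big[\nabla f_m(\omega^t;\xi_m^t)-\nabla F_m(\omega^t)\big]\\
&+(1-\beta)\big[\nabla f_m(\omega^t;\xi_m^t)-\nabla f_m(\omega^{t-1};\xi_m^t)-\nabla F_m(\omega^t)+\nabla F_m(\omega^{t-1})\big].
\end{align*}
Given everything before iteration $t$, the vectors $\delta_m^t$ have mean zero and are independent over $m$. They are therefore orthogonal in $L^2$ over all pairs $(m,t)$. The assumptions give
\begin{equation}\label{eq:delta}
\E\|\delta_m^1\|^2\le\frac{\sigma_m^2}n,\qquad
\E\|\delta_m^t\|^2\le\frac{2\beta^2\sigma_m^2+2L_m^2\gamma^2\,\E\|g^{t-1}\|^2}b\quad(t\ge2).
\end{equation}
Unrolling \eqref{eq:eta}, we get
\[
\E\|\bar\eta^t\|^2=\frac1{M^2}\sum_{\tau\le t}(1-\beta)^{2(t-\tau)}\sum_m\E\|\delta_m^\tau\|^2 .
\]
Now average over $t$. For $\tau=1$, bound each weight by one. For $\tau\ge2$, bound the sum of the weights over $t$ by $1/\beta$. With \eqref{eq:params}, this yields
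\begin{equation}\label{eq:meannoise}
\frac1T\sum_t\E\|\bar\eta^t\|^2\le\frac{\sigma^2}{Mn}+\frac{2\beta\sigma^2}{Mb}+\frac{2L^2\gamma^2}{\beta Mb}G
=\frac{\sigma^2}{Mn}+16\Big(\frac{\sigma T_0}{Mn}\Big)^2+\frac G4\le\frac54\eps^2+\frac G4 .
\end{equation}
The $L$-smoothness of $F$ implies
\[
F(\omega^{t+1})\le F(\omega^t)-\frac\gamma2\|\nabla F(\omega^t)\|^2-\frac\gamma2(1-L\gamma)\|g^t\|^2+\frac\gamma2\|g^t-\nabla F(\omega^t)\|^2 .
\]
Take expectations and sum over $t$, using $L\gamma\le1/4$ and $\Delta/(\gamma T)=\eps^2$. Since $g^t-\nabla F(\omega^t)=(g^t-\bar v^t)+\bar\eta^t$, Lemma~\ref{lem:tree} and \eqref{eq:meannoise} give
\[
A+\frac34G\le2\eps^2+3200\eps^2+\frac52\eps^2+\frac G2,
\]
which proves the lemma.

\subsection{Proof of Lemma \ref{lem:noise}}
Let $Q_m:=\sum_{t=1}^T\E\|\delta_m^t\|^2$. By \eqref{eq:delta}, \eqref{eq:params} and Lemma~\ref{lem:descent},
\begin{equation}\label{eq:Q}
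\frac1M\sum_mQ_m\le\frac{\sigma^2}n+\frac{T_0^2}n\bigg(128\Big(\frac{\sigma T_0}{Mn}\Big)^2+2G\bigg)=\cO(N\eps^2).
\end{equation}
Fix $m$. By \eqref{eq:eta}, we can write $\eta_m^t=Z^t+Y^t$, where
\[
Z^t:=\sum_{\tau\le t}\delta_m^\tau,\qquad Y^t:=-\beta\sum_{\tau<t}\eta_m^\tau .
\]

The process $Z$ is a martingale with $Z^0=0$. Put $\tau_0=0$. Let $\tau_{l+1}$ be the first time $t>\tau_l$ with $\|Z^t-Z^{\tau_l}\|>r/2$, or $T$ if there is none. Copying $Z$ at each such crossing defines an $r/2$-schedule. By optional stopping,
\[
\sum_{l<T}\E\|Z^{\tau_{l+1}}-Z^{\tau_l}\|^2=\E\|Z^T\|^2=Q_m .
\]
Each crossing contributes more than $r^2/4$ to the sum, so $\E R_{r/2}^*(Z)\le4Q_m/r^2$.

For $Y$, use \eqref{eq:variation}, the fact that $Y^1=0$, and the inequality $2x\le x^2+1$:
\[
R_{r/2}^*(Y)\le\frac{2\beta}r\sum_t\|\eta_m^t\|\le\frac\beta{r^2}\sum_t\|\eta_m^t\|^2+\beta T .
\]
Unrolling \eqref{eq:eta} and using orthogonality gives $\beta\sum_t\E\|\eta_m^t\|^2\le Q_m$. Also $\beta T\le8N/M$. By Lemma~\ref{lem:basic},
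\[
\E R_r^*(\eta_m)\le\frac{5Q_m}{r^2}+\frac{8N}M .
\]
Sum over $m$ and multiply by $r^2/(M\eps^2)\le1$. The claim follows from \eqref{eq:Q}.

\subsection{Proof of Theorem \ref{thm:main}}
Lemma~\ref{lem:descent} gives \eqref{eq:acc}. For $0\le j\le J$, put $r=2^j\eps$. Then $\eps\le r\le\sqrt M\eps$, $r_j=2r$, and $4^j/M=r^2/(M\eps^2)$. Since $v_m=\nabla_m+\eta_m$, Lemma~\ref{lem:basic} gives
\[
R_{r_j}^*(v_m)\le R_r^*(\nabla_m)+R_r^*(\eta_m),\qquad K_{r_j}^*(v_m)\le K_r^*(\nabla_m)+dR_r^*(\eta_m).
\]
By \eqref{eq:profile} and Lemma~\ref{lem:noise},
\[
\frac{4^j}M\sum_m\E R_{r_j}^*(v_m)\le\mathcal R+\cO(N),\qquad\frac{4^j}M\sum_m\E K_{r_j}^*(v_m)\le\mathcal K+\cO(dN).
\]
Substitute these bounds into Lemma~\ref{lem:tree}. There are $J+1$ levels and $H^2(J+1)^2=\cO(\Lambda)$, so \eqref{eq:U} and \eqref{eq:C} follow.

Finally, for $b=1$ and any $T\ge1$, the choice
\[
\eps^2=\max\bigg\{\frac{4L\Delta}T,\ \Big(\frac{4\sigma L\Delta}{MT}\Big)^{2/3},\ \frac{4\sigma^2}{MT}\bigg\}
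\]
satisfies the two inequalities in \eqref{eq:params}. With this choice, \eqref{eq:acc} is \eqref{eq:rate}.

\subsection{Proof of Corollary \ref{cor:classes}}
Let $P:=\sum_{t<T}\|\omega^{t+1}-\omega^t\|$. Lemma~\ref{lem:descent} gives $\E P\le\gamma T\sqrt G=\cO(\Delta/\eps)$. Throughout the proof, $\eps\le r\le\sqrt M\eps$.

(i) The choice $\ell=L$ is valid by Cauchy--Schwarz, since the variance over $m$ of $\nabla F_m(x)-\nabla F_m(y)$ is at most its second moment.

We first bound the cost of the common sequence $a^t:=\nabla F(\omega^t)$. For $\rho>0$, let $\phi(x)$ be $x$ minus its projection onto the ball of radius $\rho$ centered at zero. The map $\phi$ is $1$-Lipschitz, vanishes on that ball, and satisfies $\|\phi(x)-x\|\le\rho$. Its increment from $a^t$ to $a^{t+1}$ is zero unless $\|a^t\|+\|a^{t+1}\|>\rho$. Hence
\[
\|\phi(a^{t+1})-\phi(a^t)\|\le L\gamma\|g^t\|\,\frac{\|a^t\|+\|a^{t+1}\|}\rho,\qquad
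\mathbf 1\{\phi(a^1)\ne0\}\le\frac{\|a^1\|^2}{\rho^2}\le\frac{2L\Delta}{\rho^2}.
\]
A $\rho$-schedule for $\phi(a)$ is a $2\rho$-schedule for $a$. By \eqref{eq:variation}, Cauchy--Schwarz and Lemma~\ref{lem:descent},
\begin{equation}\label{eq:common}
\E R_{2\rho}^*(a)\le\frac{2L\Delta+2L\gamma T\sqrt{AG}}{\rho^2}=\cO\Big(\frac{T_0\eps^2}{\rho^2}\Big).
\end{equation}
Next consider $\nabla_m-a=(D_m(\omega^t))_t$. If $r\ge2\zeta$, the zero sequence is an $r/2$-schedule for it. Otherwise $r\le2\mu\eps$, and \eqref{eq:variation} gives
\[
\frac{r^2}{M\eps^2}\sum_mR_{r/2}^*(\nabla_m-a)\le\frac{r^2}{\eps^2}\Big(1+\frac{2\ell P}r\Big)\le4\mu^2+\frac{4\mu\ell P}\eps .
\]
Combining this with \eqref{eq:common} at $\rho=r/4$, by subadditivity, shows that $\mathcal R=\cO(T_0+\mu^2+\mu\ell\Delta/\eps^2)$. Now apply \eqref{eq:U} and $C\le dU$.

(ii) The second bound in \eqref{eq:variation} gives $\sum_mK_r^*(\nabla_m)\le M(d+\sqrt{ds}\,LP/r)$. Thus $\mathcal K=\cO(dM+\sqrt{dsM}\,T_0)$, and \eqref{eq:C} applies.

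(iii) Take the $r/2$-schedule for $\nabla_m$ constructed for the first bound in \eqref{eq:variation}. Its values at times $t\ge1$ are gradients of $F_m$, and it changes at most $2L_mP/r$ times after time $1$. Replace each of these values by $o_m$ plus its $s$-sparse approximation. Since $\eps\le r$, the result is an $r$-schedule. Its first value costs at most $d$ coordinates, and each later change costs at most $2s$. Therefore $\sum_mK_r^*(\nabla_m)\le M(d+4sLP/r)$. Thus $\mathcal K=\cO(dM+s\sqrt M\,T_0)$, and \eqref{eq:C} applies.

\subsection{Proof of Theorem \ref{thm:lower}}
(a) Put $q:=\lfloor\log_Bd\rfloor$ and $\lambda_l:=B^{-l/2}/(2\sqrt q)$. Draw independent uniform signs $\kappa_{i,l}$ for $1\le i\le d$ and $0\le l<q$. For $0\le t\le2d$, define
\[
a_i^t:=\sum_{0\le l<q:\ B^l\le t-i+1}\kappa_{i,l}\lambda_l .
\]
\emph{Stage} $(i,l)$ consists of the times $t$ with $B^l\le t-i+1<B^{l+1}$. All $dq$ stages lie in $\{1,\dots,2d\}$.

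Let $y_i^t=0$ for $t<i$, and $y_i^t=\sum_{l<q}\kappa_{i,l}\lambda_l$ for $t\ge i$. Then $K(y)\le d$. At any time, at most $B^{l+1}$ coordinates are in their stage $l$, and each has error at most $\sum_{l'>l}\lambda_{l'}\le2\lambda_{l+1}$. Coordinates in no stage have zero error. Hence
\[
\|a^t-y^t\|^2\le\sum_{l<q}4B^{l+1}\lambda_{l+1}^2=1,
\]
so $K_1^*(a)\le d$.

Let stage $(i,l)$ begin at time $t$. Throughout the stage, coordinate $i$ of the input equals $a_i^{t-1}+\kappa_{i,l}\lambda_l$. The sign $\kappa_{i,l}$ is independent of $(a_i^{t-1},h_i^{t-1})$. So with probability at least $1/2$, this value differs from $h_i^{t-1}$ by at least $\lambda_l$. In that event, either $h_i$ changes during the stage, or its squared errors over the stage sum to at least $(B-1)B^l\lambda_l^2=(B-1)/(4q)$. The stages of each coordinate are disjoint. Summing over all stages gives
\[
\frac{dq}2\le\E K(h)+\frac{4q}{B-1}\sum_{t=1}^{2d}\E\|a^t-h^t\|^2\le\E K(h)+\frac{8dq\alpha^2}{B-1}\le\E K(h)+\frac{dq}4 .
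\]

(b) We use a biased-coin test, as is customary in lower bounds for distributed counting \cite{hyz,wz}. Put $\lambda:=4\theta/r\le1/2$. Independently at each step $t$, draw a uniform sign $\kappa^t$. Given $\kappa^t$, draw independent signs $X_m^t$ with mean $\lambda\kappa^t$, and set $a_m^t=rX_m^t$.

We have $\E|\bar a^t-4\theta\kappa^t|^2\le r^2/M\le\theta^2$, and so $\E|g^t-4\theta\kappa^t|^2\le4\theta^2$. By Markov's inequality, the sign of $g^t$ equals $\kappa^t$ with probability at least $3/4$. The laws of $g^t$ under $\kappa^t=1$ and $\kappa^t=-1$ thus have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $1/2$.

Let $\mathcal G$ consist of all earlier inputs and all random bits of the protocol. It is independent of $(\kappa^t,X_1^t,\dots,X_M^t)$. Given $\mathcal G$, the action of worker $m$ is a function of $X_m^t$. Let $\mathcal S$ be the set of workers that would upload for at least one of the two values of their sign. This set is determined by $\mathcal G$, and $g^t$ is a function of $\mathcal G$ and $(X_m^t)_{m\in\mathcal S}$. Data processing and the chain rule give
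\[
\frac12\le\E|\mathcal S|\cdot\lambda\ln\frac{1+\lambda}{1-\lambda}\le3\lambda^2\,\E|\mathcal S| .
\]
Given $\mathcal G$, each $X_m^t$ is uniform, so each worker in $\mathcal S$ uploads with probability at least $1/2$. The expected number of uploads at step $t$ is therefore at least $1/(12\lambda^2)=r^2/(192\theta^2)$. Summing over $t$ and choosing an input whose cost is at least the average proves the first inequality.

The second inequality holds because $R_\rho^*(a_m)\le T$ for $\rho<r$, and $R_\rho^*(a_m)=0$ for $\rho\ge r$.

\section{Conclusion}
MSAG combines sparsification and upload skipping at the optimal leading stochastic rate, without bounded gradients. On every problem, its uploads and coordinates are controlled by multiscale clairvoyant costs of the exact local gradients, up to logarithms and a noise term. This recovers the best known worst-case bound up to logarithms and improves it polynomially under compressibility or similarity, neither of which has to be known. The results are theoretical, and we have not tested the method experimentally. It remains open whether the factor $\Lambda$ can be removed and whether the noise term $dN$ is necessary.

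\end{document}
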